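# ON THE MATRIX-VECTOR COST OF AN UNKNOWN ACTIVE SET IN ℓ₁-REGULARIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ minimize $\mu\|x\|_1+\frac12\|Ax-b\|^2$, and let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the eigenvalues of the Gram matrix of the columns in its support. If the support and signs are known, $2k$ conjugate gradient steps solve the resulting subspace problem with error $O(\lambda^*_{k+1}\|x^*\|^2/k^2)$. We show that a randomized algorithm that is not told the support attains this error, down to any prescribed tolerance, using $k$ times a polylogarithmic number of products with $A$ and $A^\top$. The other columns are arbitrary and affect only the logarithms. Under any prescribed upper bounds on the $\lambda_j^*$, this number of products is optimal up to logarithmic factors, already for $\mu=0$. Under quadratic growth we obtain the corresponding linear rate. These results count products only, and the algorithm's other work is exponential in $k$. A second algorithm, whose subproblems are explicit convex quadratic programs, attains the first bound with $\lambda^*_{k+1}$ replaced by the mean of $\lambda_1^*,\dots,\lambda_k^*$.

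**Key words.** ℓ₁-minimization, active set, subspace optimization, conjugate gradients, matrix-vector complexity

**AMS subject classifications.** 65K05, 90C25, 90C60, 68W20

## 1. Introduction

We study the cost of solving

$$\min_{x\in\mathbb R^n}\ \psi(x):=\mu\|x\|_1+\tfrac12\|Ax-b\|^2,\tag{1.1}$$

where $\mu\ge0$ and $A\in\mathbb R^{m\times n}$ is available only through the maps $x\mapsto Ax$ and $y\mapsto A^\top y$. One evaluation of either map is called a *product*. Let $x^*$ be a minimizer, $\psi^*=\psi(x^*)$, and $\mathcal I=\{i: x_i^*\ne0\}$. The complement of $\mathcal I$ is the active set. We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, taken to be zero beyond the order of the matrix, and put

$$\lambda_j^*:=\lambda_j(A_{\mathcal I}^\top A_{\mathcal I}).$$

The method FPC_AS [23] estimates $\mathcal I$ by shrinkage and then solves a smooth problem on the estimated support. Wen, Yin, Zhang and Goldfarb [24] proved its global convergence, together with R-linear convergence and identification results for the shrinkage stage. They point out that its efficiency is decided by the time needed to find the support.

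The attraction of the subspace problem is easy to quantify. Given $\mathcal I$ and the signs of $x^*$, it remains to minimize a quadratic with Hessian $A_{\mathcal I}^\top A_{\mathcal I}$. Conjugate gradients can spend $k$ steps on the largest eigenvalues and $k$ more on the rest (see [3]), leaving an error of order

$$\lambda_{k+1}^*\,\|x^*\|^2/k^2.\tag{1.2}$$

This bound ignores both the columns outside $\mathcal I$ and the outlying eigenvalues inside it. We ask how much of (1.2) is lost when $\mathcal I$ has to be found.

Existing bounds lose a good deal. FISTA [6] has error $O(\|A\|^2\|x^*\|^2/k^2)$. Analyses based on restricted strong convexity and smoothness [1, 25] require bounds that hold on all sparse supports. Iterative sketching [22] is governed by the Gaussian width of a cone that involves all the columns. Karmarkar, O'Carroll and Sidford [18] recently solved ℓ₂-ℓ₁ matrix games deterministically with $\tilde O(\varepsilon^{-2/3})$ products, and Ouyang [21] obtained the rate $k^{-3}$ for convex quadratics on an ℓ₁ ball. For unit columns the latter bound scales as $\|x^*\|_1^2/k^3$, which can exceed (1.2) by a factor of order $|\mathcal I|/k$ or more. We know of no published method that attains (1.2) without being given $\mathcal I$.

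We prove four results. Here $\tilde O$ hides powers of logarithms of $n$, the accuracy, the failure probability and the supplied bounds on the data.

1. A randomized algorithm attains (1.2), down to a prescribed tolerance, with $\tilde O(k)$ products on every instance of (1.1). It needs only crude upper bounds on $\|A\|$ and $\|x^*\|$ (Theorem 4.3).
2. Suppose that $\psi$ grows quadratically with a given constant $\sigma$, and that $k$ satisfies $\lambda^*_{k+1}\le\sigma k^2$. Then each digit of accuracy costs $\tilde O(k)$ products. Under strict complementarity the active set is identified at a cost polylogarithmic in the margin (Theorem 4.6 and Corollary 4.7).
3. Under any prescribed upper bounds on the $\lambda_j^*$, the first result is optimal up to logarithmic factors in the number of products. This holds already for $\mu=0$ and a known support (Theorem 4.8).
4. The algorithm behind the first two results does exponential work between products. A second algorithm needs only polynomially many arithmetic operations and $\tilde O(k)$ explicit convex quadratic programs. It attains the error $(\lambda_1^*+\dots+\lambda_k^*)\|x^*\|^2/k^3$ (Theorem 4.11).

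For example, let $\mathcal I$ consist of $s$ unit columns with pairwise inner products $1/2$, and let the nonzero entries of $x^*$ have equal magnitude. To reach error $\varepsilon\|x^*\|^2$, the Lipschitz and ℓ₁ bounds above call for at least $(s/\varepsilon)^{1/2}$ and $(s/\varepsilon)^{1/3}$ products, up to constants. Since $\lambda_2^*=1/2$, our first bound is $\tilde O(\varepsilon^{-1/2})$, whatever the other columns are.

Section 2 contains notation and a sparsification lemma. The main algorithm is described in section 3. Subsections 4.1–4.4 prove the four results in order, with one technical proof deferred to Appendix A.

## 2. Splitting and sparsification

Let $B=[A,-A]$, with columns $B_i$, and consider

$$\min_{x\in\mathbb R^{2n},\ x\ge0}\ \varphi(x):=\tfrac12\|Bx-b\|^2+\mu\mathbf 1^\top x.$$

The splitting $x\mapsto(x_+,x_-)$ into positive and negative parts is nonexpansive and satisfies $\varphi(x_+,x_-)=\psi(x)$. Conversely, $\psi(x'-x'')\le\varphi(x',x'')$ for $x',x''\ge0$. It therefore suffices to bound $\operatorname{gap}(x):=\varphi(x)-\psi^*$.

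Let $u$ be the splitting of $x^*$ and let $g^*=\nabla\varphi(u)$. Then $g^*\ge0$, $g_i^*u_i=0$ for all $i$, and

$$\operatorname{gap}(x)=(g^*)^\top x+\tfrac12\|B(x-u)\|^2.\tag{2.1}$$

Throughout, $L\ge\|A\|^2$ is given. Thus $\|B_i\|^2\le L$, $\|B\|^2\le2L$ and $\operatorname{rank}B\le n$.

For $z\in\mathbb R^{2n}$ define

$$\rho_k(z)^2:=\inf_{\omega>0}\ \lambda_{k+1}\Big(\sum_{z_i\ne0}\omega_iB_iB_i^\top\Big)\sum_{z_i\ne0}\frac{z_i^2}{\omega_i}.\tag{2.2}$$

Define $\bar\rho_k(z)$ in the same way with $\bar\lambda_k:=(\lambda_1+\dots+\lambda_k)/k$ in place of $\lambda_{k+1}$. The choice $\omega=\mathbf 1$ gives

$$\rho_k(u)^2\le\lambda^*_{k+1}\|x^*\|^2,\qquad \bar\rho_k(u)^2\le\frac{\lambda_1^*+\dots+\lambda_k^*}{k}\,\|x^*\|^2.\tag{2.3}$$

Our algorithms take an integer $1\le k\le n$, a failure probability $\eta\in(0,\frac12)$, and a number $\kappa\ge1$ that is specified in each theorem. We set

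$$\ell=\log\frac{2n\kappa}{\eta},\quad q=\lceil C_0\ell\rceil,\quad p=2q+1,\quad J=\lceil2p\log p\rceil,\quad K=6000Jk.$$

The absolute constant $C_0$ is so large that each of the finitely many polynomials in $n,\kappa,1/\eta,p$ arising below is at most $2^q$. The letter $C$ denotes other absolute constants. The standard eigenvalue inequalities that we use can be found in [7].

**Lemma 2.1.** *Let $0\preceq M'\preceq M$ and $\operatorname{rank}M\le n$.*

**P1.** $\operatorname{tr}(M')^{i+j}\le\operatorname{tr}(M^i(M')^j)$ *for positive integers $i,j$.*

**P2.** $\operatorname{tr}M^{2q}\le2(\operatorname{tr}M^p)^{1-1/p}$.

**P3.** *If nonnegative numbers satisfy $a_0\le e^{p^2}$ and $a_{j+1}\le a_j^{1-1/p}$, then $a_J\le e$.*

*Proof.* If $v$ is a unit eigenvector of $M'$ with eigenvalue $\lambda$, Jensen's inequality gives $v^\top M^iv\ge(v^\top Mv)^i\ge\lambda^i$. Multiplying by $\lambda^j$ and summing over an eigenbasis proves **P1**. Hölder's inequality and $n^{1/p}\le2$ give **P2**. Finally, **P3** follows from $(1-1/p)^J\le p^{-2}$. □

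The next lemma combines the exactness of Carathéodory's theorem with the variance bound of Maurey's sampling argument. It is an elementary relative of Bansal's rounding theorem [4].

**Lemma 2.2.** *Let $z\in\mathbb R^{2n}$, let $\Sigma\succeq0$, and let $\alpha_i>0$ satisfy $\alpha_i^2\ge\Sigma_{ii}$. Given at most $D-1$ linear functionals, there is a finitely supported random vector $\hat z$ with the following properties.*

1. *$\mathbb E\hat z=z$, and each $\hat z_i$ is zero or has the sign of $z_i$.*
2. *$\hat z$ has at most $3D$ nonzero entries, and each given functional takes the same value at $\hat z$ as at $z$.*
3. $\mathbb E(\hat z-z)^\top\Sigma(\hat z-z)\le\frac2D\big(\sum_i\alpha_i|z_i|\big)^2$.

*Proof.* After changing signs and rescaling coordinates, we may assume that $z\ge0$, $z\neq 0$ and $\alpha_i=1$. Add $\mathbf 1^\top$ to the functionals, and let $a=\mathbf 1^\top z/D$. We run a random walk from $z$, calling a coordinate *floating* while it lies in $(0,a)$.

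Suppose that $f\ge2D$ coordinates are floating. The vectors supported on them and annihilated by all the functionals form a space of dimension at least $f/2$. The trace of $\Sigma$ on this space is at most $f$, so it contains a unit vector $e$ with $e^\top\Sigma e\le2$. Consider the largest segment through the current point, in direction $e$, on which the floating coordinates stay in $[0,a]$. Move to one of its endpoints, with probabilities that preserve the mean.

Each move permanently removes a floating coordinate. At the final point $\hat z$, fewer than $2D$ coordinates are floating and at most $D$ are as large as $a$. This proves 1 and 2. Martingale increments are orthogonal, and every coordinate that moves stays in $[0,a]$. Hence

$$\mathbb E(\hat z-z)^\top\Sigma(\hat z-z)\le2\sum_i\operatorname{Var}\hat z_i\le2a\,\mathbf 1^\top z.\qquad\square$$

## 3. An algorithm with sparse candidates

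The support $\mathcal I$ may be far larger than $k$, and no vector with $\tilde O(k)$ nonzeros need have a small gap. Nevertheless, Lemma 2.2 produces sparse vectors that imitate $u$ on the products computed so far. The algorithm maintains a distribution on all such sparse candidates. Each step either penalizes half of this distribution or extracts an average with a moderate unexplained residual. These residuals are mutually orthogonal, as in Craig's method [10], and averaging them gives the accelerated rate.

A *stage* receives an iterate $x$, a center $c$ with $0\le c\le x$, and an estimate $\Gamma>0$ of the gap. Put

$$g=\nabla\varphi(x),\qquad\tau=K\Gamma/64,\qquad\gamma_i=|g_i|+\sqrt{L\Gamma}.$$

The set $\mathcal Z$ of candidates consists of the $z\in\mathbb R^{2n}$ with at most $9K$ nonzeros such that

$$\gamma_iz_i\in\frac{\Gamma}{16n}\mathbb Z\ \text{ for all }i,\qquad\sum_i\gamma_i|z_i|\le2^{q+2}\Gamma.$$

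Listing $9K$ index-value pairs shows that

$$\log|\mathcal Z|\le9K\log\big(2n(2^{q+7}n+1)\big)\le20Kp.\tag{3.1}$$

Candidate $z$ proposes the direction $h(z)=c+z-x$.

We maintain a subspace $U\subseteq\mathbb R^m$, with orthogonal projector $P_U$, for which $P_UB$ is known. It defines the explicit convex model

$$m_U(h):=g^\top h+\tfrac12\|P_UBh\|^2\le\varphi(x+h)-\varphi(x).$$

A probability distribution $\pi$ on $\mathcal Z$ is *admissible* if

$$m_U(h(z))\le-\Gamma/2\ \text{ whenever }\pi(z)>0,\qquad\sum_z\pi(z)z_-\le c.\tag{3.2}$$

Admissible distributions form a compact convex set, which can only shrink as $U$ grows.

> **Algorithm 1: TEST$(\pi)$**
>
> Set $\mathcal Z_0=\operatorname{supp}\pi$, and write $M_j=\tau^{-1}\sum_{z\in\mathcal Z_j}\pi(z)\,Bh(z)h(z)^\top B^\top$.
>
> For $j=0,\dots,J-1$:
>
> 1. Draw two independent standard Gaussian vectors $\xi$. For each, form the *test vector* $v=M_j^q\xi/\|M_j^q\xi\|$ and compute $B^\top v$. (Take $v=0$ if $M_j^q\xi=0$.)
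> 2. Let $\mathcal Z_{j+1}$ consist of the $z\in\mathcal Z_j$ with $(v^\top Bh(z))^2\le\tau$ for both test vectors.
>
> Return $\mathcal Z_J$.

> **Algorithm 2: STAGE$(x,c,\Gamma)$**
>
> Set $U=\{0\}$ and $s(z)=0$ for all $z\in\mathcal Z$. Repeat until $K$ serious steps have been taken:
>
> 1. If no distribution is admissible, or more than $240Kp$ null steps have been taken, *abort* and return $x$.
> 2. Let $\pi$ be the admissible minimizer of $\Psi(\pi)=\sum_z\pi(z)\big(\log\pi(z)+s(z)\big)$. Set $\mathcal Z'=\mathrm{TEST}(\pi)$.
> 3. *Null step.* If $\pi(\mathcal Z')<\frac12$, add $1$ to $s(z)$ for each $z\in\operatorname{supp}\pi\setminus\mathcal Z'$.
> 4. *Serious step.* Otherwise, let $h^t$ be the mean of $h(z)$ under $\pi$ conditioned on $\mathcal Z'$, where $t$ numbers the serious steps. Enlarge $U$ by $Bh^t$.
>
> Return whichever of $x$ and $x+\frac1{2K}\sum_th^t$ has the smaller value of $\varphi$.

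The output is always feasible. Indeed, the conditional mean $\bar z$ in a serious step satisfies $\bar z\ge-2c$ by (3.2), so $x+h^t/2=(x+c+\bar z)/2\ge0$. Applying $M_j$ to a vector takes two products. A stage therefore uses $O(Kp\cdot Jp)=O(k\ell^5)$ products, and it never increases $\varphi$.

**Remark 3.1.** The penalties follow the weighted majority algorithm [20] and Clarkson's reweighting [9]. TEST adapts the spectral filters of robust mean estimation [13, 14]. Step 2 of Algorithm 2 solves a convex program of size $\exp(\tilde O(k))$ whose data require no further products.

## 4. Convergence analysis

### 4.1. The rate of the optimal subspace

We first show that the candidates surviving TEST have a bounded second moment.

**Lemma 4.1.** *If $\operatorname{tr}M_0\le e^p$, then $\|M_J\|\le16$ with probability at least $1-e\,2^{-p}$.*

*Proof.* Condition on $\mathcal Z_j$, and write $M=M_j$ and $F=\|M^q\|_F$. For $z\in\mathcal Z_j$ let $y=M^qBh(z)/\sqrt\tau$. This candidate passes one test exactly when $|\xi^\top y|\le\|M^q\xi\|$.

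Suppose that $\|y\|>2F$, and decompose $\xi=\xi_1y/\|y\|+\xi_\perp$ with $\xi_\perp\perp y$. Passing implies $|\xi_1|\|y\|\le|\xi_1|F+\|M^q\xi_\perp\|$, and so $|\xi_1|\le2\|M^q\xi_\perp\|/\|y\|$. By independence this has probability at most $2F/\|y\|$. Hence, for every $y$,

$$\|y\|^2\,\mathbb P(z\text{ passes both tests})\le4F^2.$$

Summing with the weights $\pi(z)$ and using **P1** and **P2**, we obtain

$$\mathbb E\operatorname{tr}M_{j+1}^p\le\mathbb E\operatorname{tr}(M^{2q}M_{j+1})\le4\operatorname{tr}M^{2q}\le8(\operatorname{tr}M^p)^{1-1/p}.$$

By Jensen's inequality, the unconditional means $a_j=\mathbb E\operatorname{tr}(M_j/8)^p$ satisfy the hypotheses of **P3**. Thus $a_J\le e$, and Markov's inequality completes the proof. □

The following lemma is the core of the analysis.

**Lemma 4.2.** *Suppose that*

$$\operatorname{gap}(x)\le\Gamma,\qquad\|u-c\|_1\le2^q\sqrt{\Gamma/L},\qquad\rho_K(u-c)^2<R^2:=\frac{K^2\Gamma}{2000J}.$$

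*Then, with probability $1-O(Kp2^{-p})$, STAGE$(x,c,\Gamma)$ returns a point with gap at most $7\Gamma/8$.*

*Proof.* We may assume $\operatorname{gap}(x)>7\Gamma/8$. Let $z^*=u-c$ and $h^*=h(z^*)=u-x$. By (2.1), $\|Bh^*\|^2\le2\Gamma$. Also $m_U(h^*)<-7\Gamma/8$ for every $U$.

1) *Null steps raise the minimum of $\Psi$.* Let $\pi$ be the minimizer in a null step and $\mathcal R$ the penalized set, so that $\pi(\mathcal R)>\frac12$. The Pythagorean inequality for entropy minimization over a convex set [11] gives $\Psi(\pi')\ge\Psi(\pi)+\mathrm{KL}(\pi'\|\pi)$ for every admissible $\pi'$. The step adds $\pi'(\mathcal R)$ to $\Psi(\pi')$, and

$$\mathrm{KL}(\pi'\|\pi)+\pi'(\mathcal R)\ge-\log\sum_z\pi(z)e^{-1_{\mathcal R}(z)}\ge-\log\frac{1+e^{-1}}2>\frac13.$$

Serious steps cannot lower the minimum. By (3.1), after $\nu$ null steps every admissible $\pi'$ satisfies

$$\Psi(\pi')\ge\nu/3-20Kp.\tag{4.1}$$

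2) *A comparison distribution.* Fix any execution of step 1 of Algorithm 2, with its subspace $U$ and its number $\nu$ of earlier null steps. Let $\mathcal V$ be the list of the $2J\nu$ test vectors used in those steps. The construction below is made for this fixed history, so no independence is needed.

Choose $\omega$ in (2.2) such that $X=\sum_{z_i^*\ne0}\omega_iB_iB_i^\top$ satisfies $\lambda_{K+1}(X)\sum(z_i^*)^2/\omega_i<R^2$. Let $\Pi$ be the orthogonal projector onto $\min(K,m)$ leading eigenvectors of $X$, and set

$$\Sigma=\sum_{v\in\mathcal V}B^\top(I-\Pi)vv^\top(I-\Pi)B.$$

Then $\sum_{z^*_i\ne0}\omega_i\Sigma_{ii}\le2J\nu\lambda_{K+1}(X)$. If $\nu\ge1$, the Cauchy–Schwarz inequality allows us to choose positive $\alpha_i\ge\Sigma_{ii}^{1/2}$ with $(\sum\alpha_i|z_i^*|)^2\le2J\nu R^2$. If $\nu=0$, take $\alpha_i=1$.

Apply Lemma 2.2 to $z^*$ with $D=3K$, preserving

$$g^\top z,\qquad P_UBz,\qquad\Pi Bz,\qquad\sum_i\gamma_i\operatorname{sgn}(z_i^*)z_i.$$

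These amount to at most $2K+2$ functionals. Since $\Pi B(\hat z-z^*)=0$, the resulting vector satisfies

$$\sum_{v\in\mathcal V}\mathbb E\big(v^\top B(\hat z-z^*)\big)^2\le\frac{4J\nu R^2}{3K}.\tag{4.2}$$

Round each entry of $\hat z$ toward zero onto the grid defining $\mathcal Z$. Call the result $\check z$ and its law $\pi^*$. We have $\sum\gamma_i|\check z_i-\hat z_i|\le\Gamma/8$, and hence

$$|g^\top(\check z-\hat z)|\le\Gamma/8,\qquad\|B(\check z-\hat z)\|\le\sqrt\Gamma/8.\tag{4.3}$$

3) *The distribution $\pi^*$ is admissible.* Since $g=g^*-B^\top Bh^*$, we have $\gamma_i\le g_i^*+3\sqrt{L\Gamma}$. Moreover, $\sum g_i^*|z_i^*|=(g^*)^\top c\le(g^*)^\top x\le\Gamma$. Therefore

$$\sum\gamma_i|\check z_i|\le\sum\gamma_i|\hat z_i|=\sum\gamma_i|z_i^*|\le(1+3\cdot2^q)\Gamma,$$

and $\check z\in\mathcal Z$. Next, $m_U(h(\hat z))=m_U(h^*)$, so (4.3) gives

$$m_U(h(\check z))\le\Big(-\frac78+\frac18+\frac{\sqrt2}8+\frac1{128}\Big)\Gamma<-\frac\Gamma2.$$

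Finally, $\mathbb E\check z_-\le\mathbb E\hat z_-=z^*_-\le c$.

4) *The stage does not abort.* For $v\in\mathcal V$, (4.3) and $\|Bh^*\|^2\le2\Gamma$ yield

$$(v^\top Bh(\check z))^2\le5\Gamma+2\big(v^\top B(\hat z-z^*)\big)^2.$$

Each penalty on $z$ is caused by a test vector with $(v^\top Bh(z))^2>\tau$. Using (4.2), we get

$$\Psi(\pi^*)\le\mathbb Es(\check z)\le\frac{10J\nu\Gamma+3J\nu R^2/K}{\tau}=\Big(\frac{640J}K+\frac{192}{2000}\Big)\nu\le\frac\nu4.$$

Comparison with (4.1) gives $\nu\le240Kp$. Together with part 3, this excludes both reasons to abort.

5) *The serious steps give descent.* Every $z\in\mathcal Z$ satisfies

$$\|Bh(z)\|\le\|Bh^*\|+\sqrt L\,(\|z^*\|_1+\|z\|_1)\le7\cdot2^q\sqrt\Gamma.$$

As $\tau\ge49\Gamma$, Lemma 4.1 applies to each of the $O(Kp)$ calls of TEST. Assume that its conclusion holds in all of them. In a serious step $\pi(\mathcal Z')\ge\frac12$, so Jensen's inequality gives $\|Bh^t\|^2\le2\tau\|M_J\|\le32\tau$.

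Let $U_t$ be the subspace just before serious step $t$. Then $m_{U_t}(h^t)\le-\Gamma/2$ by convexity. The vectors $(I-P_{U_t})Bh^t$ are mutually orthogonal, so their average has squared norm at most $32\tau/K$. With $\bar h=\frac1K\sum h^t$, it follows that

$$\varphi(x+\bar h/2)-\varphi(x)=\tfrac12g^\top\bar h+\tfrac18\|B\bar h\|^2\le\frac1{2K}\sum_tm_{U_t}(h^t)+\frac{8\tau}K\le-\frac\Gamma8.\qquad\square$$

We can now prove the main result.

**Theorem 4.3.** *Let $d\ge\|x^*\|$ and $0<\varepsilon\le Ld^2$ be given, and set $\kappa=Ld^2/\varepsilon$. Starting from $x=0$, apply STAGE with $c=0$ and $\Gamma=(7/8)^jLd^2$, $j=0,1,\dots$, for as long as $\Gamma>\varepsilon$. This uses $O(k\ell^6)$ products. With probability at least $1-\eta$, the final point satisfies*

$$\operatorname{gap}(x)\le\max\Big\{\varepsilon,\frac{\rho_k(u)^2}{k^2}\Big\}\le\max\Big\{\varepsilon,\frac{\lambda^*_{k+1}\|x^*\|^2}{k^2}\Big\}.$$

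*Proof.* There are $O(\ell)$ stages, and $\operatorname{gap}(0)=\frac12\|Ax^*\|^2\le Ld^2$ by (2.1). While $\Gamma>\max\{\varepsilon,\rho_k(u)^2/k^2\}$, we have

$$\|u\|_1\le\sqrt n\,d\le2^q\sqrt{\Gamma/L},\qquad\rho_K(u)^2\le\rho_k(u)^2<k^2\Gamma\le\frac{K^2\Gamma}{2000J}.$$

Lemma 4.2 thus carries the bound $\operatorname{gap}(x)\le\Gamma$ from each such stage to the next. The total failure probability is $O(\ell Kp2^{-p})\le\eta$. Later stages do not increase the gap. The second inequality is (2.3). □

In particular, if $\operatorname{rank}A_{\mathcal I}\le k$, accuracy $\varepsilon$ is reached with $O(k\ell^6)$ products, however ill-conditioned $A_{\mathcal I}$ is.

### 4.2. Linear convergence and identification of the active set

**Assumption 4.4.** *For a given $\sigma\in(0,L]$, we have $\psi(x)-\psi^*\ge\frac\sigma2\|x-x^*\|^2$ whenever $\psi(x)\le\psi(0)$.*

This holds, for instance, with $\sigma=\lambda_n(A^\top A)$ when $A$ has full column rank. Unlike the $\lambda_j^*$, the constant $\sigma$ can depend on all the columns.

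A linear rate requires a center close to $u$. We cannot take $c=x$, because small wrong entries of $x$ may lie on columns with many large eigenvalues. The next lemma removes enough of them.

**Lemma 4.5.** *Given $x\ge0$ and $d\ge\|x-u\|$, one can compute an index set $T$ with $\|x_{T^c}\|^2\le Jd^2$ using $O(k\ell^4)$ products. With probability at least $1-J2^{-p}$, it satisfies*

$$\lambda_{2kJ+1}(B_TB_T^\top)\le19\lambda,\qquad\text{where }\lambda:=\max\{\lambda^*_{k+1},L/\kappa\}.$$

*Proof.* We use two known facts.

- Every matrix $X$ has at most $2k$ columns whose span approximates $X$ with squared Frobenius error at most twice that of the best rank-$k$ approximation [16].
- Let $G$ be a standard Gaussian matrix with $t\ge C(r+\log(1/\delta))$ columns. With probability at least $1-\delta$, we have $\frac t2\|y\|^2\le\|G^\top y\|^2\le2t\|y\|^2$ for all $y$ in a fixed $r$-dimensional space [5].

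Start from $T_0=\{1,\dots,2n\}$ and $\mathcal N_0=\mathbb R^{2n}$, and write $M_j=BP_{\mathcal N_j}B^\top$. In round $j=0,\dots,J-1$, draw $G$ with $Ckp$ columns and compute $G^\top M_j^qB$. Then minimize

$$\sum_{i\in T_{j+1}}\|G^\top M_j^q(B_i-B_Qy_i)\|^2\tag{4.4}$$

over sets $T_{j+1}\subseteq T_j$ with $\|x_{T_j\setminus T_{j+1}}\|\le d$, sets $Q$ of at most $2k$ indices, and vectors $y_i\in\mathbb R^Q$. Define

$$\mathcal N_{j+1}=\Big\{z\in\mathcal N_j:\ \operatorname{supp}z\subseteq T_{j+1},\ \sum_iz_iy_i=0\Big\}.$$

Return $T=T_J$. The bounds on $\|x_{T^c}\|$ and on the number of products are immediate.

Except with probability $2^{-p}$, the embedding property holds on every span of $2k+1$ columns of $M_j^qB$. The set $T_j\cap\operatorname{supp}u$ is an allowed choice in (4.4). The corresponding columns of $M_j^qB$ have a rank-$k$ approximation with squared Frobenius error at most $\lambda\|M_j^q\|_F^2$. By the two facts, the minimizer of (4.4) satisfies

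$$\sum_{i\in T_{j+1}}\|M_j^q(B_i-B_Qy_i)\|^2\le8\lambda\operatorname{tr}M_j^{2q}.$$

For $z\in\mathcal N_{j+1}$ we have $Bz=\sum_i z_i(B_i-B_Qy_i)$. The left side is therefore at least $\|M_j^qBP_{\mathcal N_{j+1}}\|_F^2=\operatorname{tr}(M_j^{2q}M_{j+1})$. Since $M_{j+1}\preceq M_j$, **P1** and **P2** give

$$\operatorname{tr}M_{j+1}^p\le16\lambda(\operatorname{tr}M_j^p)^{1-1/p}.$$

Now $\operatorname{tr}M_0/(16\lambda)\le n\kappa\le e^p$. Applying **P3** to $a_j=\operatorname{tr}(M_j/(16\lambda))^p$ yields $\|M_J\|\le16e^{1/p}\lambda\le19\lambda$. The claim follows because $\mathcal N_J$ has codimension at most $2kJ$ in $\mathbb R^T$. □

**Theorem 4.6.** *Suppose that Assumption 4.4 holds and that $\lambda^*_{k+1}\le\sigma k^2$. Let $0<\varepsilon\le\frac12$ and $\kappa=(L/\sigma)\log_2(1/\varepsilon)$. A randomized algorithm using $O(k\ell^5\log(1/\varepsilon))$ products finds, with probability at least $1-\eta$, a point with $\psi(x)-\psi^*\le\varepsilon\psi(0)$ and $\psi(x)\le\psi(0)$.*

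*Proof.* We may assume $b\ne0$. Start from $x=0$ and $\Gamma=\psi(0)$. Before each stage, replace $x=(x',x'')$ by the splitting of $x'-x''$. If $\operatorname{gap}(x)\le\Gamma$, then $\|x-u\|\le d:=\sqrt{2\Gamma/\sigma}$. Compute $T$ by Lemma 4.5, and let $c$ equal $x$ on $T$ and zero elsewhere. Then $\|u-c\|\le2\sqrt J\,d$, so

$$\|u-c\|_1\le4\sqrt{nJ\kappa}\,\sqrt{\Gamma/L}\le2^q\sqrt{\Gamma/L}.$$

The vector $u-c$ is supported on $T\cup\operatorname{supp}u$, and $\lambda\le\sigma k^2$ in Lemma 4.5. Since $K\ge2kJ+k$, Weyl's inequality gives

$$\rho_K(u-c)^2\le20\sigma k^2\cdot4Jd^2=160Jk^2\Gamma<\frac{K^2\Gamma}{2000J}.$$

By Lemma 4.2, after STAGE$(x,c,\Gamma)$ we may replace $\Gamma$ by $7\Gamma/8$. Repeat this $O(\log(1/\varepsilon))$ times and take a union bound. □

For any $r\ge1$, the hypothesis on $k$ holds with $k=\min\{n,\,r+\lceil(\lambda^*_{r+1}/\sigma)^{1/2}\rceil\}$. For linear systems, Dereziński, Epperly and Meyer [12, Theorem 1.4] show that randomized algorithms need $\Omega(r+\chi\log(1/\varepsilon))$ products, where $\chi$ bounds the ratio of the $(r+1)$st to the smallest singular value. Theorem 4.6 therefore matches the complexity of linear systems up to logarithmic factors.

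**Corollary 4.7.** *In the setting of Theorem 4.6, let $\mathcal S(y,t)=\operatorname{sgn}(y)\odot(|y|-t)_+$, and suppose that*

$$\delta:=\min\Big\{\min_{i\in\mathcal I}|x_i^*|,\ \min_{i\notin\mathcal I}\frac{\mu-|A_i^\top(Ax^*-b)|}{L}\Big\}>0.$$

*If $\varepsilon\|b\|^2<\sigma\delta^2$, then with probability at least $1-\eta$ the shrinkage step $\mathcal S(x-A^\top(Ax-b)/L,\ \mu/L)$ from the output $x$ has the support and signs of $x^*$.*

*Proof.* We argue as in [17]. Assumption 4.4 gives $\|x-x^*\|<\delta$, and the map $x\mapsto x-A^\top(Ax-b)/L$ is nonexpansive. At $x^*$, its $i$th component equals $\operatorname{sgn}(x_i^*)(|x_i^*|+\mu/L)$ for $i\in\mathcal I$, and has magnitude at most $\mu/L-\delta$ otherwise. □

### 4.3. A matching lower bound

We need a hard instance of order $O(k)$ for algorithms that can apply both $A$ and $A^\top$. We obtain one by adapting the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [8].

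**Theorem 4.8.** *There are an absolute integer $C_2$ and an absolute constant $c_2>0$ with the following property. Let $k\ge1$, $n=C_2k$, $\mu=0$ and $\lambda,d>0$. For every randomized algorithm using at most $k$ products, there is an instance with $A\in\mathbb R^{n\times n}$ nonsingular, $\|A\|^2\le\lambda$, $\|x^*\|\le d$ and $\mathcal I=\{1,\dots,n\}$, on which the output satisfies*

$$\psi(x)-\psi^*\ge c_2\lambda d^2/k^2$$

*with probability at least $0.9$.*

*Proof.* Let $G$ be an $n\times n$ standard Gaussian matrix, consider the system $Gx=e_1$, and fix the random choices of the algorithm. Put $t=10^{-4}$ and $\mathcal E=\{\sigma_{\min}(G)\le t/\sqrt n\}$. Edelman [15] proved that $\mathbb P(\sqrt n\,\sigma_{\min}(G)\le a)\to1-e^{-a-a^2/2}$ for every $a>0$. Thus $\mathbb P(\mathcal E)\le2t$ when $C_2$ is large.

1) Let the algorithm also apply $G$ to its output $x$, and then apply $G^\top$ to every answer that it has received from $G$. Let $X$ and $Y$ be the spans of the queries to $G$ and $G^\top$. Almost surely $G$ is nonsingular, $GX\subseteq Y$, and $\dim X\le\dim Y\le k+1$.

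Each answer is a linear function of $G$ chosen from earlier answers. By induction, conditionally on the transcript, the block $\tilde G:X^\perp\to Y^\perp$ of $G$ is standard Gaussian. The known space $Z=\ker(P_YG)$ has dimension $n'=n-\dim Y$, and $G=\tilde GP_{X^\perp}$ on $Z$. The projector $P_{X^\perp}$ maps $Z$ contractively into a known $n'$-dimensional subspace of $X^\perp$. Hence $\sigma_{\min}(G)$ is at most the smallest singular value of a conditionally standard Gaussian $n'\times n'$ matrix. For large $C_2$ we have $n'\ge0.81n$, and Edelman's limit gives

$$\mathbb P(\mathcal E\mid\text{transcript})\ge t/2.$$

2) The event $\mathcal F=\{\|x\|\le21,\ \|Gx-e_1\|\le t/\sqrt n\}$ is determined by the transcript. Let $y$ be a unit left singular vector for $\sigma_{\min}(G)$. Up to sign it is uniform on the sphere, and it is independent of $\mathcal E$. On $\mathcal E\cap\mathcal F$ we have $|y_1|\le22t/\sqrt n$, an event of probability at most $22t$. Therefore

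$$\tfrac t2\,\mathbb P(\mathcal F)\le\mathbb P(\mathcal E\cap\mathcal F)\le2t\cdot22t,$$

and $\mathbb P(\mathcal F)\le88t$.

3) The number $1/\|G^{-1}e_1\|$ is the distance from the first row to the span of the others, so it is distributed as $|N(0,1)|$. Consequently, with probability at least $0.9$, we have $\|G\|\le3\sqrt n$, $\|G^{-1}e_1\|\le20$, the vector $G^{-1}e_1$ has full support, and $\mathcal E$ fails. On this event, $\|Gx-e_1\|\le t/\sqrt n$ implies $\mathcal F$. Averaging over the algorithm's random choices, we find a fixed such $G$ for which $\|Gx-e_1\|>t/\sqrt n$ with probability at least $0.9$.

Apply this argument with the scaling $A=\sqrt\lambda\,G/(3\sqrt n)$ and $b=\sqrt\lambda\,d\,e_1/(60\sqrt n)$. The residual then exceeds $t\sqrt\lambda\,d/(60n)$. □

Now fix any sequence $a_1\ge a_2\ge\cdots\ge0$, and consider the instances with $\|x^*\|\le d$ and $\lambda_j^*\le a_j$ for all $j$. By Theorem 4.3, $\tilde O(k)$ products give error $\max\{\varepsilon,a_{k+1}d^2/k^2\}$ without knowledge of the support. By Theorem 4.8, $k$ products cannot guarantee an error below $c_2a_{C_2k}d^2/k^2$ even with that knowledge. On every such class, knowing the active set saves at most polylogarithmic factors.

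### 4.4. A variant with convex quadratic subproblems

We now replace the distribution on $\mathcal Z$ by one step size $w_i$ for each coordinate. A step size grows when the coordinate's demand exceeds a *price*, which measures its contribution to the largest curvatures. Prices of this kind are used in solvers for packing semidefinite programs [2], and related reweighting of rows appears in [19]. The two-dimensional search below follows an idea of Nemirovski, and the update of $z$ is of Blackwell approachability type.

Let $d,\varepsilon,\kappa$ be as in Theorem 4.3, and let $\Gamma>\varepsilon$. With a large absolute integer $C_1$, chosen before $C_0$, set

$$N=C_1p^4k,\qquad\Lambda=2p^2,\qquad\beta^2=\frac{20p\Gamma}k,\qquad\theta_{\min}=\frac{\Gamma}{nd^2}.$$

For the current $w$ and $U$, write

$$W=\operatorname{diag}(w),\quad P=I-P_U,\quad M=PBWB^\top P,\quad H=2W^{-1}-B^\top PB.$$

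> **Algorithm 3: QP-STAGE$(x^0,\Gamma)$**
>
> Set $w_i=1/(8L)$, $z=0$ and $U=\{0\}$. For $t=0,\dots,N-1$:
>
> 1. Run $Cp^2$ steps of the power method on $M$ from a Gaussian start. If the resulting unit vector $v$ has $v^\top Mv\ge1-1/p$, enlarge $U$ by $v$ and repeat this step.
> 2. Draw $Cp$ standard Gaussian vectors $\xi$. Let the price $\theta_i^t$ be $\theta_{\min}$ plus twice the average of $(B_i^\top M^q\xi)^2$.
> 3. Minimize $\varphi(x')+\frac12(x'-y)^\top H(x'-y)$ over $x'\ge0$ and $y\in\operatorname{cone}\{x^t,z\}$. Set $x^{t+1}=x'$, $g^t=H(y-x')$ and $\Delta_t=\varphi(x^t)-\varphi(x^{t+1})$. If $\sum_{j\le t}\Delta_j\ge\Gamma/2$, return $x^{t+1}$.
> 4. Call $t$ *calm* if $t\ge\Lambda$ and $\sum_{j=t-\Lambda}^t\Delta_j\le2(\Lambda+1)\Gamma/N$. If $t$ is calm, set $z\leftarrow(z-Wg^t)_+$.
> 5. *Raise* $w_i$ by the factor $1+1/p$ for each $i$ with $\max\{z_i/w_i,-g_i^t\}>\beta\sqrt{\theta_i^t}$.
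>
> Return $x^N$.

With $h=x'-y$, the objective in step 3 equals

$$\varphi(y)+\nabla\varphi(y)^\top h+\tfrac12\|P_UBh\|^2+h^\top W^{-1}h.$$

After $O(1)$ products, this is an explicit quadratic in $2n+2$ nonnegative variables. If $\|M\|\le1$, then $W^{-1}\preceq H\preceq2W^{-1}$. The program is then convex and bounded below, so it attains its minimum. We assume that it is solved exactly.

**Lemma 4.9.** *Suppose that $\|M\|\le1$ in step 3, and let $e^t=PB(x^{t+1}-y)$. Then:*

1. *$(g^t)^\top z\ge0$ and $\operatorname{gap}(x^{t+1})\le-(g^t)^\top u$.*
2. *Each of $(g^t)^\top Wg^t$, $\|e^t\|^2$ and $\|B(x^{t+1}-x^t)\|^2$ is at most $2\Delta_t$.*
3. *$\min\{\nabla_i\varphi(x^{t+1}),B_i^\top e^t\}\le g_i^t\le\nabla_i\varphi(x^{t+1})$ for all $i$.*

*Proof.* Write $g=g^t$. Optimality in $y$ gives $g^\top x^t\ge0$, $g^\top z\ge0$ and $g^\top y=0$. Optimality in $x'$ gives $\nabla\varphi(x')\ge g$, with equality where $x_i'>0$. Where $x_i'=0$, we have $g_i=2y_i/w_i+B_i^\top e^t\ge B_i^\top e^t$. This proves 3. For every vector $a\ge0$, the same conditions yield

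$$\varphi(a)-\varphi(x')\ge g^\top a+h^\top Hh+\tfrac12\|B(a-x')\|^2.$$

Taking $a=u$ completes 1. Taking $a=x^t$ proves 2, because $g^\top Wg\le2h^\top Hh$ and $\|e^t\|^2\le h^\top W^{-1}h\le h^\top Hh$. □

The required properties of the prices are collected in the next lemma, which is proved in Appendix A.

**Lemma 4.10.** *With probability $1-O(N2^{-p})$, the following hold throughout Algorithm 3.*

1. *$\dim U<k$, and $\|M\|\le1$ after step 1.*
2. *Each $w_i$ is raised at most $\Lambda$ times.*
3. *For every $\omega\ge0$, $\ \sum_i\omega_i\max_t(\theta_i^t-\theta_{\min})\le Cp^3k\,\bar\lambda_k\big(\sum_i\omega_iB_iB_i^\top\big)$.*

**Theorem 4.11.** *Let $d,\varepsilon,\kappa$ be as in Theorem 4.3. Starting from $x=0$, apply QP-STAGE with $\Gamma=2^{-j}Ld^2$, $j=0,1,\dots$, for as long as $\Gamma>\varepsilon$. With probability at least $1-\eta$, this takes $O(k\ell^7)$ products, $O(k\ell^5)$ convex quadratic programs and $\operatorname{poly}(m,n,\ell)$ further operations, and the final point satisfies*

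$$\operatorname{gap}(x)\le\max\Big\{\varepsilon,\frac{\bar\rho_k(u)^2}{k^2}\Big\}\le\max\Big\{\varepsilon,\frac{(\lambda_1^*+\dots+\lambda_k^*)\|x^*\|^2}{k^3}\Big\}.$$

*Proof.* With probability at least $1-\eta$, the conclusions of Lemma 4.10 hold in all $O(\ell)$ stages. The operation counts follow, and $\varphi$ never increases by Lemma 4.9. As in Theorem 4.3, it suffices to show that a stage with $\Gamma\ge\max\{\operatorname{gap}(x^0),\bar\rho_k(u)^2/k^2\}$ ends with gap at most $\Gamma/2$. This is clear if it returns in step 3, so suppose that $\sum_t\Delta_t<\Gamma/2$.

Each $\Delta_j$ belongs to at most $\Lambda+1$ of the windows in step 4. Hence at most $N/4$ indices $t\ge\Lambda$ fail to be calm. Since $\Lambda\le N/4$, at least $N/2$ indices are calm.

Let $V$ be the span of all the vectors $e^t$ and $B(x^{t+1}-x^t)$, so that $\dim V\le2N$. Define

$$\zeta_i=\beta\max_t\sqrt{\theta_i^t}+2(\Lambda+1)\sqrt{\Gamma/N}\,\|P_VB_i\|.$$

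1) We claim that $-g_i^t\le\zeta_i$ for every calm $t$. There is an iteration $t'\in[t-\Lambda,t]$ in which $w_i$ is not raised, and there

$$-\nabla_i\varphi(x^{t'+1})\le-g_i^{t'}\le\beta\sqrt{\theta_i^{t'}}.$$

The vectors $B(x^{t+1}-x^{t'+1})$ and $e^t$ lie in $V$. By calmness and part 2 of Lemma 4.9, both have norm at most $2(\Lambda+1)\sqrt{\Gamma/N}$. Part 3 of that lemma now proves the claim.

2) The iterations in which $w_i$ is not raised form at most $\Lambda+1$ runs. Within a run, each calm iteration adds at least $-g_i^t$ to $z_i/w_i$, and the other iterations leave this ratio unchanged. The ratio is nonnegative at the start of the run and at most $\zeta_i$ at its end. Using 1) for the remaining iterations, we obtain

$$\sum_{t\text{ calm}}(-g_i^t)\le(2\Lambda+1)\zeta_i.$$

3) Multiply by $u_i\ge0$ and sum over $i$. Part 1 of Lemma 4.9 and monotonicity give

$$\frac N2\operatorname{gap}(x^N)\le(2\Lambda+1)\sum_iu_i\zeta_i.$$

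Ky Fan's maximum principle gives $\sum\omega_i\|P_VB_i\|^2\le2N\bar\lambda_k(\sum\omega_iB_iB_i^\top)$. Combine this with part 3 of Lemma 4.10, apply the Cauchy–Schwarz inequality, and optimize over $\omega$ on the support of $u$. The result is

$$\sum_iu_i\zeta_i\le\beta\sqrt{\theta_{\min}}\,\|u\|_1+Cp^2\sqrt\Gamma\,\bar\rho_k(u)\le\big(\sqrt{20p}+Cp^2k\big)\Gamma.$$

Thus $\operatorname{gap}(x^N)=O(p^4k\Gamma/N)$, which is at most $\Gamma/2$ for large $C_1$. □

**Remark 4.12.** If $\lambda_j^*\le aj^{-\alpha}$ with $0\le\alpha\le1$, the mean of the first $k$ eigenvalues is at most $(1+\log k)ak^{-\alpha}$. On these classes, Algorithm 3 is already optimal up to logarithmic factors. Also, the choice $\omega_i=u_i/\|B_i\|$ gives $\bar\rho_k(u)^2\le(\sum_i\|A_i\||x_i^*|)^2/k$. Theorem 4.11 thus contains a randomized counterpart, for (1.1), of the ℓ₁ rates in [18, 21].

## 5. Conclusions

For ℓ₁-regularized least squares, the conjugate gradient bound (1.2) on the optimal subspace can be attained without knowing that subspace, at a polylogarithmic overhead in matrix-vector products. The proof uses sparse vectors that need only imitate the solution on the products actually computed.

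The constants and powers of logarithms are large, and we do not propose these algorithms as practical replacements for FPC_AS. We also do not match the further gains of conjugate gradients on tightly clustered spectra. The main question left open is whether $\lambda^*_{k+1}$, rather than the mean of the first $k$ eigenvalues, can be attained with polynomial work between products.

## Appendix A. Proof of Lemma 4.10

*Proof.* 1) *Random events.* If $M=0$, step 1 does nothing. Otherwise, except with probability $2^{-p}$, the Gaussian start has a component of size at least $2^{-p-1}$ along a top eigenvector, and squared norm at most $n2^{p+1}$ in the range of $M$. After $j$ steps, the squared components for eigenvalues below $(1-\frac1{2p})\|M\|$ have been damped by $e^{-j/p}$ relative to the top one. Thus $j=Cp^2$ gives $v^\top Mv\ge(1-1/p)\|M\|$.

By chi-square concentration, except with probability $2^{-p}$, step 2 yields

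$$\|M^qB_i\|^2\le\theta_i^t-\theta_{\min}\le3\|M^qB_i\|^2\quad\text{for all }i.\tag{A.1}$$

Assume these events for all executions of step 2 and for the first $N+k$ runs of the power method. Part 3 below shows that there are no further runs. In particular, step 1 ends with $\|M\|\le1$.

2) *The total cost of the raises.* Assign to a raise of $w_i$ the cost $\theta_i^tw_i/p$, which is its price times the increment. By the rule in step 5, this is at most

$$\frac{z_i^2/w_i+w_i(g_i^t)^2}{p\beta^2}.$$

By Lemma 4.9, step 4 increases $\sum z_i^2/w_i$ by at most $(g^t)^\top Wg^t\le2\Delta_t$. Over the iterations that reach step 4, the numbers $2\Delta_t$ sum to at most $\Gamma$. A raise decreases $\sum z_i^2/w_i$ by $z_i^2/((p+1)w_i)$. The total cost is therefore at most

$$\frac{(p+1)\Gamma+\Gamma}{p\beta^2}\le\frac k{10p}.\tag{A.2}$$

Every price is at least $\theta_{\min}$, so $8Lw_i\le1+n^2\kappa\le e^p$. This allows at most $2p^2$ raises and proves statement 2.

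3) *The dimension of $U$.* Let $\Phi=\operatorname{tr}M^p$. Initially $\Phi\le n4^{-p}\le1/64$. Step 5 adds to $M$ a matrix $E=M^{1/2}XM^{1/2}$ with $0\preceq X\preceq I/p$. The Lieb–Thirring inequality [7] states that $\operatorname{tr}(M^{1/2}YM^{1/2})^p\le\operatorname{tr}(M^pY^p)$ for $Y\succeq0$. Together with $(I+X)^p\preceq I+2pX$, it gives

$$\operatorname{tr}(M+E)^p\le\Phi+2p\operatorname{tr}(M^{2q}E).$$

By (A.1) and (A.2), all increases of $\Phi$ sum to at most $k/5$.

Enlarging $U$ by $v$ decreases $\Phi$ by at least $(v^\top Mv)^p\ge1/4$. To see this, apply Jensen's inequality in an orthonormal basis consisting of $v$ and eigenvectors of the compression of $M$ to $v^\perp$. Hence $\Phi\le k$ and $\dim U\le4(1/64+k/5)<k$. This proves statement 1.

4) *Variation of $M^q$.* Let $M_t,P_t,U_t,\Phi_t$ denote the values after step 1 of iteration $t$. For $s<t$, put $j=\dim U_t-\dim U_s$ and $\tilde M=P_tM_sP_t\preceq M_t$. The matrix $M_s-\tilde M$ has rank at most $2j$. Thus $M_s^q-\tilde M^q$ has rank at most $2jq$, and its norm is at most $1$. Interlacing gives $\operatorname{tr}\tilde M^p\ge\Phi_s-j$.

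For $0\le a\le a'\le1$, comparing derivatives on $[\frac12,1]$ shows that $(a')^{2q}-a^{2q}\le2((a')^p-a^p)+4^{-q}$. Together with **P1** and monotonicity of eigenvalues, this yields

$$\|M_t^q-\tilde M^q\|_F^2\le\operatorname{tr}M_t^{2q}-\operatorname{tr}\tilde M^{2q}\le2(\Phi_t-\Phi_s+j)+n4^{-q}.$$

Consequently,

$$\|M_t^q-M_s^q\|_F^2\le4(q+1)j+4(\Phi_t-\Phi_s)+2n4^{-q}.\tag{A.3}$$

5) *The largest prices.* We use the dyadic decomposition of Rademacher and Menshov. Recall that $n,N\le2^q$. Let

$$Y=(q+1)\Big(M_0^{2q}+\sum_{[s,t]}(M_t^q-M_s^q)^2\Big),$$

where the sum is over the dyadic intervals with integer endpoints in $[0,N-1]$. Each $M_t^q$ is the sum of $M_0^q$ and at most $q$ dyadic increments, so $M_t^{2q}\preceq Y$. On each of the at most $q$ dyadic levels, the bounds (A.3) telescope to $O(qk)$. Hence $\operatorname{tr}Y\le Cp^3k$.

Let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalues above $1$, and put $Y'=\Pi+(I-\Pi)Y$. Since $\|M_t\|\le1$,

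$$\|M_t^qB_i\|^2\le2\|\Pi B_i\|^2+2\|Y^{1/2}(I-\Pi)B_i\|^2=2B_i^\top Y'B_i.$$

We have $0\preceq Y'\preceq I$ and $\operatorname{tr}Y'\le Cp^3k$. Ky Fan's maximum principle gives $\operatorname{tr}(Y'X)\le Cp^3k\,\bar\lambda_k(X)$ for every $X\succeq0$. Taking $X=\sum\omega_iB_iB_i^\top$ and using (A.1) proves statement 3. □
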